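# Trading Alternation for Size: A Non-Elementary Lower Bound for Coloring Axioms on Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper measures the induction formulas, or *colors*, needed to reason in first-order logic about reachability on words, i.e., labeled acyclic linked lists. Lev-Ami, Immerman, Reps, Sagiv, Srivastava and Yorsh proved their axioms complete for words using automata of non-elementary size. We show that non-elementary colors are unavoidable if colors may have no more quantifier alternation than the goal.

For every $n\ge3$ we construct a $\Sigma_n$ goal of size polynomial in $n$ over a binary alphabet. Colors that are Boolean combinations of $\Sigma_{n-1}$ formulas cannot prove it. Boolean combinations of $\Sigma_n$ formulas can, but one of them must be as large as a tower of exponentials of height $n-O(1)$. With $\Sigma_{n+1}$ colors the goal has a proof of polynomial size. Conversely, every $\Sigma_n$ sentence true in all finite words follows from fixed base axioms and one axiom whose color is $\Sigma_{n+4}$ and has polynomial size.

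## 1. Introduction

This paper asks how simple the induction axioms can be when a first-order prover is used to establish reachability properties of a linked list.

In the method of Lev-Ami et al. [LIR+09], the transitive closure of an edge relation is replaced by a new relation symbol. That symbol is constrained by an unfolding axiom $T_1$ and by *coloring axioms*. The basic one, $\mathbf{NoExit}[A]$, states that a set $A$ closed under edges is closed under reachability. The formula $A$ is the color, and the main difficulty in applying the method is to find it.

That paper offers two ways of finding colors. Its completeness theorem for words describes the states of an automaton for the goal, at the price of a subset construction for each quantifier. Its heuristics search through colors of a fixed, very simple shape. One would like to have both advantages: a completeness theorem whose colors are small and have no more alternation than the goal. We show that there is no such theorem, and that a constant number of additional alternations makes one possible.

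Say that a formula has *level* $n$ if it is a Boolean combination of $\Sigma_n$ formulas. Let $\exp_0(x)=x$ and $\exp_{i+1}(x)=2^{\exp_i(x)}$. All results concern the vocabulary of words, without auxiliary relation symbols, and are relative to a fixed finite set of base axioms. The contributions are as follows.

**A non-elementary lower bound.** For $n\ge3$ and $\ell\ge4$ we construct a goal $\varphi_{n,\ell}$ of level $n$ and of size polynomial in $n+\ell$ that behaves as follows (Theorem 4.1).

| Level of the colors | Proofs of $\varphi_{n,\ell}$ |
|---|---|
| $n-1$ | There are none. |
| $n$ | Each uses a color with more than $\frac12\sqrt{\exp_{n-3}(\ell)}$ quantifiers. |
| $n+1$ | There is one of size polynomial in $n+\ell$. |

Thus one alternation in the colors can be worth an entire tower of exponentials. The lower bound is proved with a countermodel, so it holds for every sound proof calculus. It allows any number of axioms, and colors with parameters.

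**Optimality of the tower.** Every goal of level $n$ that is true in all finite words follows from one axiom whose color has level $n$ and $(n+1)$-fold exponential size (Theorem 5.1). So level $n$ is exactly what is needed, and the height of the tower is $n\pm O(1)$. It follows that the theory of finite binary words has no axiomatization of bounded alternation.

**One short color.** Every such goal also follows from one axiom whose color has level $n+4$ and is computable in polynomial time (Theorem 5.3). This bounds the size of the axiom, not the length of the proof from it.

**The heuristic search space.** The heuristics of [LIR+09] draw on doubly exponentially many colors. For lists with $k+1$ independent unary predicates, we give a goal of size $O(k)$ that is provable from these colors but needs at least $2^{2^k-k-1}$ of them (Theorem 6.1).

**Outline.** Section 2 fixes the setting and Section 3 collects facts about types. Section 4 proves the lower bound, Section 5 the upper bounds, and Section 6 the bound for the heuristics. Sections 7 and 8 discuss related work and open questions.

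## 2. Preliminaries

### 2.1 Notation

*Syntax:* The vocabulary of words over a finite alphabet $\Sigma$ has constants $0$ and $\mathit{max}$, binary symbols $s$ and $s_{\rm tc}$, and a unary symbol for each letter. We write $u\le v$ for $s_{\rm tc}(u,v)$, and $u<v$ for $u\le v\wedge u\ne v$. The quantifier $\forall$ abbreviates $\neg\exists\neg$. The size $|\varphi|$ is the number of symbols in $\varphi$.

Formulas of **level** $0$ are quantifier-free. The $\Sigma_{i+1}$ formulas are built from those of level $i$ using $\wedge$, $\vee$ and $\exists$. Their Boolean combinations have level $i+1$. Each level includes the lower ones.

By pulling quantifiers outward, a formula of level $i+1$ can be written as a Boolean combination of formulas $\exists\bar z\,\delta$, where each $\delta$ has level $i$ and is again written in this way. We call this **block form** and call the tuples $\bar z$ blocks. The conversion does not increase the number of quantifiers.

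*Semantics:* A **generalized word** is a nonempty linear order with endpoints, labeled by letters, in which every position but the last has an immediate successor and every position but the first has an immediate predecessor. The symbols $s$ and $\le$ denote its successor relation and its order. A generalized word of order type $\omega+\omega^*$ has a **left half** and a **right half**, with no edge between them.

### 2.2 Setting

The word axioms of [LIR+09] say three things: $s$ is a bijection from the positions other than $\mathit{max}$ to the positions other than $0$; every $x$ satisfies $0\le x\le\mathit{max}$; and every position has exactly one letter. The unfolding axiom is
$$T_1\;\equiv\;\forall u,v\,.\;u\le v\leftrightarrow u=v\vee\exists w\,(s(u,w)\wedge w\le v).$$

Let $\mathit{cl}(A)$ abbreviate $\forall u,v\,(A(u)\wedge s(u,v)\to A(v))$. An **axiom with color** $A$ is the universal closure of one of the following formulas.

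- $\mathbf{NoExit}[A]$: $\ \mathit{cl}(A)\to\forall u,v\,(A(u)\wedge u\le v\to A(v))$.
- $\mathbf{IND}[Z,A]$: $\ \forall u\,(Z(u)\to A(u))\wedge\mathit{cl}(A)\to\forall u,v\,(Z(u)\wedge u\le v\to A(v))$.
- $\mathbf{GoOut}[A,B]$: if every edge leaving $A$ enters $B$, then whenever $A(u)\wedge\neg A(v)\wedge u\le v$, some $w$ satisfies $B(w)\wedge u\le w\le v$.

The formulas $A$, $Z$ and $B$ may have parameters. Our lower bounds place no restriction on $Z$ or $B$.

Let $\mathbf{Base}$ consist of the word axioms, $T_1$, and $\mathbf{NoExit}$ for the following four quantifier-free colors in $u$:
$$u\not\le p,\qquad u\le p\vee p\le u,\qquad p\le u\wedge u\ne q,\qquad p\not\le u .$$

**Proposition 2.1.** *The models of $\mathbf{Base}$ are exactly the generalized words.*

*Proof.* In a generalized word each of the four colors defines a finite union of closed intervals. Such a set is upward closed if it is closed under edges, so $\mathbf{Base}$ holds.

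Conversely, assume $\mathbf{Base}$. By $T_1$, the relation $\le$ is reflexive and contains $s$, and the first color is closed under edges. Hence $\le$ is transitive. The second color contains $0$ and is closed under edges, so any two positions are comparable. If $p<q$, some edge leaves the third color, and it can only enter $q$. Therefore

$(*)$ if $p<q$, then $q$ has a predecessor $z$ with $p\le z$.

Suppose that $s(x,y)$ and $y\le x$. Then every $u\ge x$ has a predecessor $z\ge x$. For $u\neq x$ this is $(*)$. For $u=x$, take $z=x$ if $y=x$, and otherwise apply $(*)$ to $y<x$. Predecessors are unique, so $\{u:x\not\le u\}$ is closed under edges. This set omits $x$, and so it omits $0$. Then $0$ has a predecessor, a contradiction.

By $T_1$ and transitivity it follows that $\le$ is antisymmetric and that $s$ is its successor relation. ∎

The remaining axioms used in the algorithm of [LIR+09] add nothing here. The axioms $T_2$, $\mathbf{Trans}$ and $\mathbf{Order}$ hold in all generalized words, and $\mathbf{NewStart}$ is logically valid when there is only one edge relation.

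**Lemma 2.2.** *Suppose that an axiom with color $A$ fails in a generalized word of order type $\omega+\omega^*$. Then, for some values of its parameters, $A$ is true at all but finitely many positions of the left half and false at all but finitely many positions of the right half.*

*Proof.* For each of the three schemes, a failure gives $u\le v$ with $A(u)$ and $\neg A(v)$ such that no edge within $[u,v]$ leaves $A$. Within this interval, $A$ propagates forward from $u$ and $\neg A$ propagates backward from $v$. So $u$ is in the left half, $v$ is in the right half, and the claim follows. ∎

## 3. Types of Generalized Words

The material in this section is standard in substance [Tho84, PZ19, GS19]. We give it in the form that we need.

Fix an integer $\rho\ge3$. For a generalized word $U$, let $\mathrm{tp}_0(U)$ consist of its first letter, its last letter and $\min(|U|,3)$. Let
$$\mathrm{tp}_{i+1}(U)=\{(\mathrm{tp}_i(U_1),\dots,\mathrm{tp}_i(U_r)) : U=U_1\cdots U_r,\ 1\le r\le\rho\},$$
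where the factors are generalized words. Write $U\equiv_iV$ if the $i$-types are equal, and $U\sqsubseteq_{i+1}V$ if $\mathrm{tp}_{i+1}(U)\subseteq\mathrm{tp}_{i+1}(V)$. Taking $r=1$ shows that $\sqsubseteq_{i+1}$ implies $\equiv_i$.

**Lemma 3.1.** *The relations $\equiv_i$ and $\sqsubseteq_{i+1}$ are preserved by concatenation, including concatenation indexed by an infinite discrete order with endpoints.*

*Proof.* This is clear for $\equiv_0$. Assume it for $\equiv_i$, and let $U_j\sqsubseteq_{i+1}V_j$ for every index $j$. A factorization of the concatenation of the $U_j$ into at most $\rho$ factors cuts each $U_j$ into at most $\rho$ pieces. Cut each $V_j$ into pieces of the same $i$-types, and group the pieces in the same way. By assumption, corresponding groups have equal $i$-types. This proves the claim for $\sqsubseteq_{i+1}$, and hence for $\equiv_{i+1}$. ∎

**Lemma 3.2.** *Let $\theta$ have level $i$ and be in block form, with blocks of length at most $k$, where $2k+1\le\rho$. Let $U=U_1\cdots U_r$ and $V=V_1\cdots V_r$, for any $r$, with $U_j\equiv_iV_j$ for all $j$. Assign each free variable to a one-letter factor of $U$ and to the corresponding factor of $V$. Then $\theta$ has the same truth value in $U$ and $V$.*

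*Proof.* For $i=0$, the $0$-types of the factors determine all atomic formulas. For the inductive step, suppose that $\exists\bar z\,\delta$ holds in $U$. Cut each $U_j$ into at most $2k+1$ pieces so that the witnesses become one-letter factors. Cut $V_j$ into pieces of the same $(i-1)$-types, and apply the induction hypothesis to $\delta$. The converse is symmetric. ∎

**Lemma 3.3.** *For each $i$-type $\tau$, a formula of level $i$ expresses "$x\le y$ and $\mathrm{tp}_i([x,y])=\tau$" in all generalized words. The total size of these formulas is at most $\exp_{i+1}(O(\rho\log(\rho|\Sigma|)))$.*

*Proof.* The $0$-types are quantifier-free definable. An $(i+1)$-type is defined by stating, for each tuple of at most $\rho$ many $i$-types, whether there exist endpoints of consecutive factors with those types. This has level $i+1$.

Put $t_0=\max(3|\Sigma|^2,2\rho)$ and $t_{i+1}=2^{\rho t_i^\rho}$, so that there are at most $t_i$ many $i$-types. The numbers $y_i=t_i^{2\rho}$ satisfy $y_i^2\le y_{i+1}\le2^{y_i}$. Passing from $i$ to $i+1$ multiplies the size of a definition by $O(y_i)$. The total size is therefore $y_i^{O(1)}$, and $y_i\le\exp_i(t_0^{2\rho})$. ∎

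Any two discrete orders with endpoints and at least $2^q$ elements satisfy the same sentences of quantifier depth $q$. This remains true when a fixed word is substituted for each element [GS19, Lemma 1.3 and Proposition 3.1]. By Lemma 3.3, for given $n$ and $\rho$, every sufficiently large $K\ge3$ therefore satisfies
$$U^I\equiv_nU^K\tag{1}$$
for every nonempty finite word $U$ and every discrete order $I$ with endpoints and at least $K$ elements.

**Lemma 3.4.** *Let $K\ge3$ satisfy (1), let $U,V$ be nonempty finite words, and let $0\le i<n$. If $i=0$ or $V\sqsubseteq_iU$, then $U^K\sqsubseteq_{i+1}U^KVU^K$.*

*Proof.* We first show that, for $j<n$,
$$U^K\equiv_jU^KVU^K\quad\text{implies}\quad U^K\sqsubseteq_{j+1}U^KVU^K.\tag{2}$$
By (1) it suffices to match each factorization of $U^{3K\rho}$ into at most $\rho$ factors. Some factor contains $3K$ consecutive copies of $U$. Replace the middle $K$ copies by $U^KVU^K$. This preserves the $j$-type of that factor, and by (1) the whole word becomes $\equiv_n$-equivalent to $U^KVU^K$. This proves (2).

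For $i=0$ the hypothesis of (2) always holds. Now let $i\ge1$ and $V\sqsubseteq_iU$. Then $U^KVU^K\sqsubseteq_iU^{2K+1}\equiv_nU^K$. In particular $U^K\equiv_{i-1}U^KVU^K$, so (2) gives the reverse inclusion $U^K\sqsubseteq_iU^KVU^K$. The two words are thus $\equiv_i$-equivalent, and we apply (2) again. ∎

## 4. The Lower Bound

**Theorem 4.1.** *For all $n\ge3$ and $\ell\ge4$ there is a $\Sigma_n$ sentence $\varphi_{n,\ell}$ over the alphabet $\{a,b\}$, of size polynomial in $n+\ell$, with the following properties.*

1. *It has a first-order proof, with cuts, of size polynomial in $n+\ell$ from $\mathbf{Base}$ and two $\mathbf{NoExit}$ axioms with $\Sigma_{n+1}$ colors. In particular, it is true in all finite words.*
2. *It does not follow from $\mathbf{Base}$ together with all axioms whose color either has level $n-1$, or has level $n$ and at most $\frac12\sqrt{\exp_{n-3}(\ell)}$ quantifiers.*

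The words that we have in mind encode sequences of very large square tables of bits. Each table arises from the previous one by permuting the rows and permuting the entries within each row. The goal says that a row of ones cannot disappear. Reading one bit takes level $n$, so the invariant "some row contains only ones" has level $n+1$. A color of level $n$ can in effect read only one bit per quantifier, and it takes many bits to certify either the presence or the absence of such a row.

The *formulas* defined below depend only on $n$ and $\ell$. Some of the *words* also depend on $\rho$ and on a number $K$ satisfying (1), which are chosen in Section 4.4.

### 4.1 Symbols and Names

Put $h=n-3$. We use $O(n+\ell)$ distinct **symbols**, introduced as they are needed. The $j$-th symbol, for $j\ge1$, is the word $ba^jb$. In a concatenation of symbols, every occurrence of such a word is one of the concatenated symbols.

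For a symbol $\sigma$, let $\sigma(x)$ say that an occurrence of $\sigma$ starts at $x$. Let $\sigma(x,y)$ say in addition that $y$ is the position just after this occurrence. Both are $\Sigma_1$ formulas of size $O(n+\ell)$. A symbol is **between** $x$ and $y$ if it starts strictly between them.

The **names** of height $0$ are the symbols $\mathsf e_1,\dots,\mathsf e_\ell$. If $\nu_1,\dots,\nu_r$ are the names of height $i$, in a fixed order, then the names of height $i+1$ are the words
$$\mathsf v_{i,\beta_1}\nu_1\;\mathsf v_{i,\beta_2}\nu_2\cdots\mathsf v_{i,\beta_r}\nu_r\;\mathsf f_i\qquad(\beta_1,\dots,\beta_r\in\{0,1\}).$$
There are $N=\exp_h(\ell)$ names of height $h$.

Let $\mathit{val}_{i,\beta}(x,u)$ say that $\exists w\,(x\le w\wedge\mathsf v_{i,\beta}(w,u))$ and that no $\mathsf f_i$ is between $x$ and $u$. This formula has level $1$. If a name of height $i+1$ starts at $x$, it selects the starting positions of the constituents that are marked $\beta$. Define
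$$\mathit{eq}_0(x,y)\equiv\bigvee_j\big(\mathsf e_j(x)\wedge\mathsf e_j(y)\big),$$
$$\mathit{eq}_{i+1}(x,y)\equiv\neg\exists u,u'\Big(\mathit{eq}_i(u,u')\wedge\bigvee_{\beta}\big(\mathit{val}_{i,\beta}(x,u)\wedge\mathit{val}_{i,1-\beta}(y,u')\big)\Big).$$
By induction, $\mathit{eq}_i$ has level $i+1$. If names of height $i$ start at $x$ and $y$, then $\mathit{eq}_i(x,y)$ holds exactly when these names are equal.

### 4.2 Hidden Bits

We next build two words that a $\Sigma_n$ formula distinguishes but that have the same $(n-1)$-type. Let $V_1=\mathsf p^K$ and $U_1=\mathsf p^K\mathsf d\,\mathsf p^K$. For $1\le i<n-2$, let
$$V_{i+1}=(\#_iU_i)^K\#_i,\qquad U_{i+1}=(\#_iU_i)^K\,\#_iV_i\,(\#_iU_i)^K\#_i .$$
Lemmas 3.1 and 3.4 give $V_i\sqsubseteq_iU_i$ by induction on $i$.

Let $\alpha_1(x,y)$ say $\exists u\,(x<u<y\wedge\mathsf d(u))$, and let
$$\alpha_{i+1}(x,y)\equiv\exists u,u'\,\big(x<u<u'<y\wedge\#_i(u)\wedge\#_i(u')\wedge\neg\alpha_i(u,u')\big).$$
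The formula $\alpha_i$ is $\Sigma_i$. For $x<y$, it is true if a copy of $U_i$ lies between $x$ and $y$, and false if the symbols between them spell $V_i$. This follows by induction, because two occurrences of $\#_i$ in $U_{i+1}$ enclose exactly $V_i$, whereas any two in $V_{i+1}$ enclose a copy of $U_i$.

Write $U=U_{n-2}$ and $V=V_{n-2}$. Using two label symbols $\lambda_0,\lambda_1$, define
$$E=(\lambda_0U\lambda_1U)^K,\qquad D_0=E\,\lambda_0V\lambda_1U\,E,\qquad D_1=E\,\lambda_0U\lambda_1V\,E,$$
$$H_0=(D_0D_1)^K,\qquad H_1=(D_1D_0)^K .$$

**Lemma 4.2.** $H_0\equiv_{n-1}H_1$.

*Proof.* Since $V\sqsubseteq_{n-2}U$, Lemmas 3.1 and 3.4 give $E\sqsubseteq_{n-1}D_0$ and $E\sqsubseteq_{n-1}D_1$. The word $H_0$ begins and ends with $E$, and $EE\equiv_nE$. Hence
$$H_0\equiv_nEH_0E\sqsubseteq_{n-1}D_1H_0D_0=(D_1D_0)^{K+1}\equiv_nH_1.$$
The reverse inclusion is symmetric. ∎

To read a bit, let $\lambda(x)\equiv\lambda_0(x)\vee\lambda_1(x)$ and define
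$$\begin{aligned}
Q(x)&\equiv\lambda(x)\wedge\exists y\,(x<y\wedge\lambda(y)\wedge\neg\alpha_{n-2}(x,y)),\\
\mathit{first}(x,z)&\equiv x<z\wedge Q(z)\wedge\neg\exists z'\,(x<z'<z\wedge Q(z')),\\
\mathit{one}(x)&\equiv\exists z\,(\mathit{first}(x,z)\wedge\lambda_1(z)),\\
\mathit{zero}(x)&\equiv\exists z\,(\mathit{first}(x,z)\wedge\neg\lambda_1(z)).
\end{aligned}$$
Here $Q$ is $\Sigma_{n-1}$, while $\mathit{one}$ and $\mathit{zero}$ are $\Sigma_n$. Within any occurrence of $D_\beta$, the formula $Q$ holds at exactly one position, the start of the displayed factor $\lambda_\beta V$. So the first $Q$-position of $H_\beta$ carries the label $\lambda_\beta$.

### 4.3 The Goal and Its Short Proof

A **cell** is a word $\mathsf c\,\nu\,\mathsf o\,\nu'H_\beta$, where $\nu$ and $\nu'$ are names of height $h$. We call $\nu$ its in-name, $\nu'$ its out-name and $\beta$ its bit. A cell may begin with $\mathsf c'$ instead of $\mathsf c$, and it is then a **stop cell**. The symbols $\mathsf r$ and $\mathsf t$ will end rows and tables. We use three more formulas.

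- $\mathit{cell}(x)$ is $\mathsf c(x)\vee\mathsf c'(x)$.
- $\mathit{row}(x,y)$ says that $\mathit{cell}(x)$ and $\mathit{cell}(y)$ hold and no $\mathsf r$ is between $x$ and $y$.
- $\mathit{link}(x,y)$ says that $\mathit{cell}(x)$, $\mathit{cell}(y)$ and $x<y$ hold, that exactly one $\mathsf t$ is between $x$ and $y$, and that
$$\exists w,u,u'\,\Big(x<w\wedge\neg\exists z\,(x<z<w\wedge\mathit{cell}(z))\wedge\mathsf o(w,u)\wedge\big(\mathsf c(y,u')\vee\mathsf c'(y,u')\big)\wedge\mathit{eq}_h(u,u')\Big).$$

The displayed condition says that the out-name of $x$ is the in-name of $y$. The first two formulas have level $1$, and $\mathit{link}$ is $\Sigma_{n-1}$. Consider the following sentences.

- (G1) $\mathit{cell}(0)\wedge\forall x\,(\mathit{row}(0,x)\to\neg\mathit{zero}(x))$
- (G2) $\forall x\,(\mathit{cell}(x)\to\exists z\,(x<z\wedge Q(z)))$
- (G3) $\forall x\,(\mathit{cell}(x)\to\exists y\,(\mathit{link}(x,y)\vee(\mathit{row}(x,y)\wedge\mathsf c'(y))))$
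- (G4) $\forall x,y,y'\,(\mathit{link}(x,y)\wedge\mathit{row}(y,y')\to\exists x'\,(\mathit{row}(x,x')\wedge\mathit{link}(x',y')))$
- (G5) $\forall x,y\,(\mathit{link}(x,y)\wedge\mathit{one}(x)\to\neg\mathit{zero}(y))$
- (G6) $\forall y\,(\mathsf c'(y)\to\neg\mathit{one}(y))$

Let $\varphi_{n,\ell}$ be the disjunction of their negations, with the outer negations moved inward. It is $\Sigma_n$. Each recursive definition above uses the preceding formula only once, so its size is polynomial in $n+\ell$.

*Proof of Theorem 4.1(1).* Let $\mathit{good}(x)\equiv\mathit{cell}(x)\wedge\neg\exists x'\,(\mathit{row}(x,x')\wedge\mathit{zero}(x'))$. We use the colors
$$A_1(u)\equiv\neg\exists z\,(p<z\le u\wedge Q(z)),\qquad A_2(u)\equiv\exists x\,(u\le x\wedge\mathit{good}(x)).$$
The first has level $n-1$ and the second is $\Sigma_{n+1}$. Assume (G1)–(G6).

Let $p$ satisfy $\mathit{cell}$. Then $A_1$ holds at $p$ and, by (G2), fails at a later position. So some edge leaves $A_1$, and its target $z$ satisfies $\mathit{first}(p,z)$. Thus every position satisfying $\mathit{cell}$ satisfies $\mathit{one}$ or $\mathit{zero}$.

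By (G1), position $0$ is good. Either $A_2$ holds at $\mathit{max}$ or some edge leaves $A_2$. In both cases there is a last good position $x$. Every $x'$ with $\mathit{row}(x,x')$ satisfies $\mathit{one}$. By (G6) and (G3), there is therefore a $y$ with $\mathit{link}(x,y)$. By (G4) and (G5), $y$ is good. Since $x<y$, this is a contradiction.

This argument treats $\mathit{cell}$, $\mathit{row}$, $\mathit{link}$, $Q$, $\lambda_1$ and $\mathsf c'$ as atomic. It uses only that $\mathit{row}(x,y)$ implies $\mathit{cell}(y)$ and that $\mathit{link}(x,y)$ implies $\mathit{cell}(y)\wedge x<y$, and these are conjuncts of the definitions. It is thus one fixed derivation. Substituting the definitions into it gives a proof of polynomial size. ∎

### 4.4 The Countermodel

Let $\Delta$ be a finite set of axioms as in Theorem 4.1(2). By compactness it suffices to build a generalized word satisfying $\Delta$ and (G1)–(G6).

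Put $m=2\lfloor\sqrt N/2\rfloor$, so that $m\ge2$ and $m^2\le N$. Each color $A(x,\bar p)$ of $\Delta$ can be written as a Boolean combination of formulas
$$\gamma_j\equiv\exists\bar z_j\,\delta_j(x,\bar p,\bar z_j),\qquad\text{with }\sum_j|\bar z_j|\le m/2,\tag{3}$$
where each $\delta_j$ has level $n-1$ and is in block form. For a color of level $n-1$, take a single $\gamma_1=\delta_1$ with $\bar z_1$ empty. Choose $\rho$ so that Lemma 3.2 applies to all the $\delta_j$.

Let $\Omega=\{1,\dots,m\}^2$ be the set of **addresses**, and give each $e\in\Omega$ its own name $\nu(e)$ of height $h$. Let $\Gamma$ be the group of permutations of $\Omega$ that map rows onto rows. Choose a multiple $K\ge3$ of $|\Gamma|$ that satisfies (1).

The group $\Gamma$ acts on **arrays** $v\in\{0,1\}^\Omega$ by $(\pi v)(\pi e)=v(e)$. We use two of its orbits.

- $O_0$ consists of the arrays in which every row has exactly $m/2$ ones.
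- $O_1$ consists of the arrays in which one row has $m$ ones and every other row has exactly $m/2$.

Any assignment of bits to at most $m/2$ addresses extends to an array in $O_0$. It also extends to an array in $O_1$, because it leaves some row untouched.

The **table** $T(v,\pi)$ lists the cells
$$\mathsf c\,\nu(e)\,\mathsf o\,\nu(\pi e)\,H_{v(e)}\qquad(e\in\Omega)$$
in lexicographic order of $e$, with $\mathsf r$ after each row and $\mathsf t$ at the end. In all words below, the table that follows $T(v,\pi)$ has array $\pi v$.

Fix an enumeration of $\Gamma$. The **round** $R(v,\pi)$ is the following sequence of tables, starting with array $v$. For each $\pi'\in\Gamma$ in turn, it has $K$ consecutive tables with permutation $\pi'$, except that it has $K+1$ of them when $\pi'=\pi$. Since $|\Gamma|$ divides $K$, the array that follows this round is $\pi v$. A **chain** is a sequence of rounds in which a round following $R(v,\pi)$ has the form $R(\pi v,\pi')$.

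Rounds hide both the bits and the net permutation.

**Lemma 4.3.** *Any two concatenations of at least $K$ rounds, indexed by finite orders or by $\omega+\omega^*$, are $\equiv_{n-1}$-equivalent.*

*Proof.* Let $\mathbf 0$ be the zero array. By Lemma 4.2, $T(v,\pi')\equiv_{n-1}T(\mathbf 0,\pi')$. By (1), every round is then $\equiv_{n-1}$-equivalent to $W=\prod_{\pi'\in\Gamma}T(\mathbf 0,\pi')^K$. By Lemma 3.1 and (1), both concatenations are equivalent to $W^K$. ∎

We now define $M=C_1C_0F$ as follows.

- $C_1$ is a chain of order type $\omega$ with arrays in $O_1$. In its first array, the first row contains only ones.
- $C_0$ is a chain of order type $\omega^*$ with arrays in $O_0$.
- $F$ is the table $T(v,\mathrm{id})$, where $v$ is the array that follows $C_0$, with every cell of bit $0$ turned into a stop cell.

We require that $C_\beta$ contain every finite chain with arrays in $O_\beta$ infinitely often. This is possible because a single round leads from any array of an orbit to any other.

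In $M$, the formulas $\mathit{one}$ and $\mathit{zero}$ report the bit of a cell. The formula $\mathit{link}$ joins the cell at address $e$ of a table $T(v,\pi)$ to the cell at address $\pi e$ of the next table, and joins nothing else. Thus links preserve bits and map rows onto rows. Every cell outside $F$ has an outgoing link, and every row of $F$ contains a stop cell. Hence $M$ satisfies (G1)–(G6).

It remains to verify $\Delta$. Fix one of its colors, written as in (3), and fix values for the parameters. A **head** is the first position of a round. For a head $x$, let $\tau(x)=\{j:M\models\gamma_j(x,\bar p)\}$. A set is **recurrent** in a half of $M$ if it equals $\tau(x)$ for infinitely many heads $x$ in that half.

**Lemma 4.4.** *Every set that is recurrent in one half is contained in a set that is recurrent in the other half.*

*Proof.* Suppose that $J$ is recurrent in the left half. The other case is the mirror image.

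Choose a head $x$ in $C_1$ with $\tau(x)=J$ such that at least $(m/2+1)K$ whole rounds lie before $x$ and after all parameters in $C_1$. Fix witnesses $\bar z_j$ for all $j\in J$. There are at most $m/2$ witnesses, so some $K$ consecutive rounds among those just mentioned contain none. Call this run of rounds $X$, and write
$$M=P\,X\,S\,Y\,P'.$$
Here $S$ is a finite chain that contains $x$ and all witnesses in $C_1$ after $X$. The finite word $P'$ consists of whole rounds followed by $F$, and it contains all parameters and witnesses in the right half. The prefix $P$ is finite, and may be empty. Neither $X$ nor $Y$ contains $x$, a parameter or a witness.

Trace each cell of $S$ that contains a witness back along links to the first table of $S$. This singles out at most $m/2$ addresses of the array $v\in O_1$ of that table. Choose $v'\in O_0$ that agrees with $v$ at these addresses. Let $S'$ be the chain that starts with $v'$ and uses the same permutations as $S$. Then $S'$ arises from $S$ by exchanging $H_0$ and $H_1$ in some cells that contain no witness. In particular, $x$ and the witnesses in $S$ have corresponding positions in $S'$.

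The chain $S'$ occurs infinitely often in $C_0$. All but finitely many occurrences give a factorization
$$M=P\,X'\,S'\,Y'\,P'$$
in which $X'$ and $Y'$ each consist of at least $K$ rounds. By Lemma 4.3, $X\equiv_{n-1}X'$ and $Y\equiv_{n-1}Y'$.

In both factorizations, cut $P$, $S$, $S'$ and $P'$ into single letters, except that the exchanged copies of $H_0$ and $H_1$ are kept whole. By Lemma 4.2, corresponding factors are $\equiv_{n-1}$-equivalent. The parameters lie in $P$ and $P'$, so they correspond to themselves. Lemma 3.2 now transfers $\delta_j$, for each $j\in J$, to the corresponding positions. The head $x'$ that corresponds to $x$ therefore satisfies $\tau(x')\supseteq J$.

There are infinitely many such $x'$, and $\tau$ takes only finitely many values. ∎

*Proof of Theorem 4.1(2).* Among the sets that are recurrent in at least one half, choose one that is maximal under inclusion. By Lemma 4.4 it is recurrent in both halves. The set $\tau(x)$ determines the truth value of the color at $x$. So the color takes one and the same truth value at infinitely many positions of each half. This holds for every color of $\Delta$ and all parameter values, so $M\models\Delta$ by Lemma 2.2. Finally, $M$ satisfies $\mathbf{Base}$ and refutes $\varphi_{n,\ell}$. ∎

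## 5. Upper Bounds

We now show that the height of the tower in Theorem 4.1, and the level of the colors to which it applies, can each be raised by at most an additive constant.

### 5.1 Colors at the Level of the Goal

The first bound is the usual completeness argument [Doe89, LIR+09, GS19], with levels counted.

**Theorem 5.1.** *Let $\varphi$ be a sentence of level $n$ that is true in all finite words over $\Sigma$. Then $\varphi$ follows from $\mathbf{Base}$ and one axiom $\mathbf{NoExit}[A]$, where $A$ has level $n$, no parameters, and size at most $\exp_{n+1}((|\varphi|+|\Sigma|)^{O(1)})$.*

*Proof.* Take $\rho=2|\varphi|+1$. Let $A(x)$ say that $[0,x]$ has the $n$-type of some finite word. Lemma 3.3 gives the level and the size. In a generalized word $M$, this color holds at $0$ and is closed under edges by Lemma 3.1. If $M\models\mathbf{NoExit}[A]$, it holds at $\mathit{max}$. Then $M$ has the $n$-type of a finite word, and $M\models\varphi$ by Lemma 3.2. ∎

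**Corollary 5.2.** *The first-order theory of finite words over $\{a,b\}$ has no axiomatization by sentences of bounded level. In particular, no finite collection of sound axiom schemes is complete for words if it is instantiated only with formulas of bounded level.*

*Proof.* Let $n\ge3$. By Theorem 5.1, all sentences of level $n-1$ in this theory follow from $\mathbf{Base}$ and axioms with colors of level $n-1$. By Theorem 4.1 they do not imply $\varphi_{n,4}$. ∎

### 5.2 One Short Color

**Theorem 5.3.** *Given a sentence $\varphi$ of level $n$, one can compute in polynomial time a $\Sigma_{n+4}$ color $A$ with one parameter such that, if $\varphi$ is true in all finite words, then $\varphi$ follows from $\mathbf{Base}$ and $\mathbf{NoExit}[A]$.*

A short color cannot list types. Instead it will compare two intervals by trying them in contexts assembled from a few intervals of the model. The resulting equivalence need not be a congruence, because every concatenation uses up one piece of the context. Lemma 5.4 shows that this loss is incurred only twice, however many cuts are made.

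Rename the bound variables of $\varphi$ apart, and replace $0$ and $\mathit{max}$ by new variables $z_0,z_1$. Call the result $\psi$. Let $k$ be its number of variables, and put $d=2k+4$. The **tests** are the subformulas of $\psi$ together with, for each subformula $\exists z\,\eta$, the formula
$$\exists z\,(y<z<y'\wedge\eta),\tag{4}$$
where $y,y'$ are new variables. All tests have level $n$.

Let $M$ be an infinite generalized word. A **segment** is a closed interval of $M$, regarded as a word, or the empty word $\varepsilon$. Since $M$ is discrete, half-open intervals are segments too.

For possibly empty generalized words $U,V$, write $U\approx_jV$ if the following holds. Whenever $X$ and $Y$ are nonempty concatenations of at most $j$ segments each, $XUY$ and $XVY$ agree on every test, under every assignment of its free variables to positions of $X$ and $Y$.

The equivalence $\approx_j$ has finite index, by Lemma 3.2. It is refined by $\approx_{j+1}$, and for every segment $Z$,
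$$U\approx_{j+1}V\quad\text{implies}\quad UZ\approx_jVZ\ \text{ and }\ ZU\approx_jZV.\tag{5}$$

For positions of $M$, write $x\sim y$ if all of the following hold:

- $(0,x]\approx_{d+2}(0,y]$;
- the segments $(u,x]$ with $u\le x$ realize the same $\approx_{d+2}$-classes as the segments $(u,y]$ with $u\le y$;
- the segments $(x,v]$ with $v\ge x$ realize the same $\approx_{d+2}$-classes as the segments $(y,v]$ with $v\ge y$.

This is also an equivalence of finite index. Our color is
$$A(u)\equiv\exists y\,(u\le y<\mathit{max}\wedge y\sim p).$$

*Size and level.* A concatenation of $D=2d+5$ segments is specified by their endpoints. A position in it is specified by a position of $M$ and $D$ flags, each equal to $0$ or $\mathit{max}$, which indicate the segment. Being such a position is expressed by a quantifier-free formula of size polynomial in $D$, and so is each atomic relation. In particular, a successor step either stays within a segment or goes from the end of one segment to the start of the next nonempty one.

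Each test thus translates into a formula of level $n$ and polynomial size. Quantifying universally over contexts and assignments defines $\approx_{d+2}$ on segments at level $n+1$. Then $\sim$ has level $n+3$, and $A$ is $\Sigma_{n+4}$. The formula does not depend on $M$ and is computable in polynomial time.

**Lemma 5.4.** *Suppose that $M\models\mathbf{NoExit}[A]$. There are one-letter segments $a_0,\dots,a_{r+1}$, and segments $J(h,l)$ for $0\le h<l\le r+1$, such that*

1. *$J(h,h+1)=\varepsilon$;*
2. *$J(h,l)\approx_dJ(h,i)\,a_i\,J(i,l)$ whenever $h<i<l$;*
3. *$M=a_0\,I\,a_{r+1}$ for a segment $I\approx_dJ(0,r+1)$.*

*Proof.* For $p<\mathit{max}$, the color holds at $0$ and fails at $\mathit{max}$. So some edge leaves it. The source of this edge is the last position below $\mathit{max}$ that is $\sim$-equivalent to $p$.

Start with $x_0=0$. While $x_i<\mathit{max}$, let $y_i$ be the last position below $\mathit{max}$ with $y_i\sim x_i$, and let $x_{i+1}$ be the successor of $y_i$. The $x_i$ below $\mathit{max}$ are pairwise inequivalent, so $x_{r+1}=\mathit{max}$ for some $r$. Let $a_i$ be the letter at $x_i$. We represent each factor of $a_1\cdots a_r$ by segments in two ways.

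First, for $0\le h\le i\le r$, we define a segment $L(h,i)$ of the form $(u,x_i]$. Let $L(h,h)=\varepsilon$. For $i<r$, use $x_i\sim y_i$ to choose $L'(h,i)=(u',y_i]\approx_{d+2}L(h,i)$, and put
$$L(h,i+1)=(u',x_{i+1}]=L'(h,i)\,a_{i+1}.$$
For $h=0$ we always choose $u'=0$, as the first clause of $\sim$ permits.

Second, for $0\le i\le l\le r$, we define a segment $R(i,l)$ of the form $(y_i,v]$. Let $R(l,l)=\varepsilon$. For $i<l$, choose $R'(i+1,l)=(x_{i+1},v']\approx_{d+2}R(i+1,l)$, and put
$$R(i,l)=(y_i,v']=a_{i+1}\,R'(i+1,l).$$

For $h\le i<l\le r$, (5) gives
$$L(h,i)R(i,l)\;\approx_{d+1}\;L'(h,i)\,a_{i+1}\,R'(i+1,l)\;\approx_{d+1}\;L(h,i+1)R(i+1,l).$$
By transitivity, for all $h\le i\le l\le r$,
$$R(h,l)\approx_{d+1}L(h,i)R(i,l)\approx_{d+1}L(h,l).\tag{6}$$

Define $J(h,l)=L(h,l-1)$. Property 1 is immediate. Property 3 holds because $L(0,r)=(0,x_r]\approx_{d+2}(0,y_r]=I$. For property 2, (5) and (6) give
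$$L(h,i-1)\,a_i\,L(i,l-1)\approx_dL(h,i)L(i,l-1)\approx_dL(h,i)R(i,l-1)\approx_dL(h,l-1).\qquad∎$$

**Lemma 5.5.** *In the situation of Lemma 5.4, the finite word $w=a_0\cdots a_{r+1}$ satisfies $\varphi$ if and only if $M$ does.*

*Proof.* For a set $S=\{0=i_0<\dots<i_t=r+1\}$ of at most $k+2$ positions of $w$, let
$$w_S=a_{i_0}\,J(i_0,i_1)\,a_{i_1}\cdots J(i_{t-1},i_t)\,a_{i_t}.$$
Identify $S$ with the displayed one-letter factors. The word $w_S$ is a concatenation of fewer than $d$ segments. By property 2, enlarging $S$ within the size bound does not change the truth of a test whose free variables are assigned into $S$.

Consider assignments into $w$ that send $z_0$ to $0$ and $z_1$ to $r+1$. Call a test with such an assignment **accepted** if it holds in $w_S$ for some $S$ containing the values of its free variables. By the previous paragraph, it then holds for every such $S$. We show by induction that a subformula of $\psi$ is true in $w$ exactly when it is accepted.

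Equality, order and letters are immediate, as are the Boolean connectives. For the successor relation, adjacent positions of $w$ are adjacent in $w_S$ by property 1. If two positions of $w$ have a position between them, we include that position in $S$, and they are then not adjacent in $w_S$.

If $\exists z\,\eta$ is true in $w$, include a witness in $S$ and apply the induction hypothesis.

Conversely, suppose that $\exists z\,\eta$ holds in $w_S$, where $S$ is as small as possible, so that $|S|\le k$. If there is a witness in $S$, the induction hypothesis applies. Otherwise there is a witness in $J(h,l)$ for consecutive elements $h<l$ of $S$. Write $\beta(y,y')$ for the test (4). Then $\beta(h,l)$ is accepted, while $\beta(l-1,l)$ is not, by property 1. So for some $i$ with $h\le i<l-1$, the test $\beta(i,l)$ is accepted and $\beta(i+1,l)$ is not. In $w_{S\cup\{i,i+1\}}$ nothing lies between $i$ and $i+1$, so $i+1$ must be a witness there. By the induction hypothesis it is a witness in $w$.

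Finally, $\psi$ is accepted exactly when $a_0J(0,r+1)a_{r+1}\models\varphi$. By property 3, this is equivalent to $M\models\varphi$. ∎

*Proof of Theorem 5.3.* A model of $\mathbf{Base}$ and $\mathbf{NoExit}[A]$ is a generalized word. If it is finite, it satisfies $\varphi$ by hypothesis. If it is infinite, it agrees on $\varphi$ with a finite word, by Lemmas 5.4 and 5.5. ∎

## 6. The Search Space of the Heuristics

The heuristics of [LIR+09, Section 5.3] use Boolean combinations of the formulas
$$P(v),\qquad\exists w\,(P(w)\wedge w\le v),\qquad\exists w\,(P(w)\wedge v\le w),$$
where $P$ ranges over the unary predicates. Call these colors **simple**. They have level $1$, so by Theorem 4.1 they are incomplete for words. We show that even when they suffice, doubly exponentially many may be needed for one goal.

In this section, positions carry independent unary predicates $P_0,\dots,P_k$, as the nodes of a heap may. Accordingly, we drop from $\mathbf{Base}$ the requirement that exactly one of them holds. Let
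$$A^*(v)\equiv\exists w\,\Big(P_0(w)\wedge\bigwedge_{i=1}^k(P_i(w)\leftrightarrow P_i(v))\Big).$$
Let $\chi_k$ be the sentence $\mathbf{NoExit}[A^*]$, which has size $O(k)$.

**Theorem 6.1.** *For $k\ge2$, the sentence $\chi_k$ follows from $\mathbf{Base}$ and $2^{2^k}$ axioms with simple colors. It does not follow from $\mathbf{Base}$ and fewer than $2^{2^k-k-1}$ such axioms.*

*Proof.* Let $\mathrm{vec}(v)\in\{0,1\}^k$ record the values of $P_1,\dots,P_k$ at $v$. In every model, $A^*$ defines $\{v:\mathrm{vec}(v)\in X\}$ for some $X\subseteq\{0,1\}^k$. Each of these $2^{2^k}$ conditions is a simple color, which proves the first claim.

There are $2^{2^k-k-1}$ sets $X$ that contain the all-ones vector and no unit vector. For each of them, define $M_X$ of order type $\omega+\omega^*$ as follows. The left half lists $X$ once with $P_0$ true, and then lists $X$ repeatedly with $P_0$ false. The right half lists the complement of $X$ repeatedly with $P_0$ false. The formula $A^*$ defines the left half, so $M_X\not\models\chi_k$.

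At all but finitely many positions of $M_X$, the predicate $P_0$ is false, occurs earlier, and does not occur later, while every other $P_i$ occurs both earlier and later. So each simple color $C$ determines a set $X_C$, independent of $X$, such that $C(v)$ is equivalent to $\mathrm{vec}(v)\in X_C$ at all but finitely many positions. By Lemma 2.2, an axiom with color $C$ can fail in $M_X$ only if $X=X_C$. Each axiom therefore excludes at most one of these countermodels. ∎

## 7. Related Work

**Axiomatizations of Words and Trees.** The closest results are the completeness theorem of [LIR+09, Section 4.3], the earlier axiomatization by Doets [Doe89], and the theorem of van Gool and Steinberg [GS19] that the theory of finite words over two or more letters is not finitely axiomatizable. Corollary 5.2 strengthens the last of these to all axiom sets of bounded alternation. Gheerbrant and ten Cate [GC12] axiomatize stronger logics on finite trees, using unrestricted induction. We know of no earlier lower bound on the size of the induction formulas needed on words, and no earlier polynomial upper bound.

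**Alternation on Words.** The strictness of the alternation hierarchy is due to Brzozowski and Knast [BK78] and Thomas [Tho82, Tho84]. Lemma 3.4 and the words $U_i,V_i$ are versions of the standard tools for proving it; see also [PZ19]. The names of Section 4.1 follow the nested encodings that go back to Stockmeyer [Sto74]. Hiding a relation behind additional quantifiers is an idea familiar from Marker [Mar89]. These results concern what formulas can define. A lower bound for induction must also exclude colors that separate the two halves of a countermodel without defining the intended invariant. That is the purpose of the rounds and of Lemma 4.4.

**Restricted Induction.** Hetzl and Wong [HW18] study the choice of induction formulas as the central problem of inductive theorem proving. Hetzl and Vierling [HV23] prove limits on quantifier-free induction for lists, using transfinite lists as countermodels. In arithmetic, Gödel's theorem yields $\Pi_1$ goals that need induction of arbitrarily high alternation. Theorem 5.1 shows that words have no such goals. The way (G3)–(G5) carry an $\exists\forall$ property from one table to the next follows the pattern of the game induction principles of Skelley and Thapen [ST11].

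**Speed-up.** In arithmetic, $\Sigma_1$ induction has a non-elementary speed-up over primitive recursive arithmetic [CI05]. For decidable theories, Daoud and Pakhomov [DP26] prove an at least doubly exponential speed-up of the full schemes for Presburger arithmetic and real closed fields over natural axiomatizations of bounded quantifier depth. Those results bound the length of derivations. Theorem 4.1 bounds the size of the axioms that any derivation must use, and it separates adjacent levels.

## 8. Conclusion

For goals of level $n\ge3$ on words, colors of level $n$ are necessary and sufficient. At that level their worst-case size is a tower of height $n\pm O(1)$, while at level $n+4$ it is polynomial. A complete heuristic that produces small colors must therefore be prepared to use more alternation than the goal has. Several questions remain.

- What is the least $c$ for which colors of level $n+c$ and polynomial size always suffice? Our results give $1\le c\le4$.
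- What is the exact height of the tower at level $n$? We have placed it between $n-3$ and $n+1$.
- How does the trade-off change if a proof may introduce auxiliary edge relations together with their transitive closures? Our lower bounds do not cover that case.
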